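# The strength of linking constraints for the quadratic selective travelling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The polytope of the Quadratic Selective Travelling Salesman Problem (QSTSP), with $n$ nodes and cycles on at most $b$ of them, projects onto a circuit polytope and onto a quadratic knapsack polytope. Suppose that both projections are known completely. We ask how well the QSTSP polytope can then be approximated by adding a tractable system of linking constraints. The *loss* of a system is the factor by which it may underestimate metric edge-costs, for rewards of arbitrary sign. The linking constraints of Mak and Thomadsen have loss $\Theta(n^2)$ for every $b\ge6$. We give a system of polynomial size with loss at most $b^2/8$, and prove three limits on further improvement. First, every system of size at most $\rho\ge b$, auxiliary variables allowed, has loss $\Omega(b^2/\log^2\rho)$. Second, if $n$ exceeds a fixed power of $b$, the best loss at polynomial size is $\Theta(b^2)$. Third, for $n$ polynomial in $b$, no polynomially separable system has loss at most $b^{2-\varepsilon}$ unless P = NP. For cycles on exactly $b\le n/3$ nodes, these three statements hold with $b/\log\rho$, $b$ and $b^{1-\varepsilon}$. The main tool is a nonnegative rank bound for a product of two unique disjointness problems.

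**Keywords** Quadratic selective travelling salesman · Quadratic knapsack · Facets · Extended formulations · Nonnegative rank

## 1. Introduction

In the QSTSP one chooses a cycle on at most $b$ of $n$ nodes. One pays for the edges of the cycle, and collects a reward for every visited node and every visited pair of nodes. The problem arises in the design of hierarchical ring networks (Stidsen and Thomadsen, 2005).

Mak and Thomadsen (2006) treat it as a combination of two problems. One is the cardinality constrained circuit problem (Bauer, 1997; Bauer et al., 2002). The other is the cardinality constrained quadratic knapsack problem (see also Mehrotra, 1997). Of their five classes of facets for the QSTSP, three come from the knapsack side and two link the sides. This suggests a question. *If every facet of both constituent polytopes were available for free, how close to the QSTSP polytope could a tractable set of linking constraints bring us?*

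Relaxations built from exact hulls of subproblems are those of Lagrangean decomposition (Guignard and Kim, 1987). Conditions under which polytopes can be glued exactly are given by Conforti and Pashkovich (2016). Lower bounds on the size of linear formulations begin with Yannakakis (1991) and Fiorini et al. (2015). They were extended to approximations by Braun et al. (2015), Braverman and Moitra (2013) and Kothari et al. (2017). These bounds do not answer our question directly, since they count all inequalities, whereas we are given two NP-hard polytopes free of charge.

In this paper we answer the question for metric costs and rewards of arbitrary sign. The table shows the loss, which is defined in Section 2. Here $C$ is an absolute constant, and the lower bounds in the last column assume $n\ge3b$.

| Linking system | At most $b$ nodes | Exactly $b$ nodes |
|---|---|---|
| Mak and Thomadsen, $b\ge6$ | $\Theta(n^2)$ | not considered |
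| Flow system, size at most $n^4$ | $\le b^2/8$ | $\le(b+2)/4$ |
| Any of size at most $\rho$, where $\rho\ge b$ | $\Omega(b^2/\log^2\rho)$ | $\Omega(b/\log\rho)$ |
| Any of size at most $n^k$, where $k\ge1$, $n\ge b^C$ | $\Omega(b^2/k^2)$ | $\Omega(b/k)$ |

When $n$ is polynomial in $b$, the exponents 2 and 1 cannot be lowered by polynomially separable cuts either, unless P = NP.

The lower bounds rest on two ideas. The first is that, near a suitable point of zero cost, both constituent polytopes are implied by polynomially many constraints, so knowing them completely is of no help there. The second is a bound for the matrix $\beta-ss'$, where $s,s'\in\{0,1\}$ are the intersection sizes in two disjointness problems on $m$ elements. For the matrix $\beta-s$, Braverman and Moitra (2013) showed that nonnegative rank $2^k$ forces $\beta=\Omega(m/k)$; see also Braun and Pokutta (2016) and Göös and Watson (2016). For the product matrix their theorem gives the same order. We obtain $\Omega(m^2/k^2)$, provided that the entries are at most $2^k$.

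Section 2 fixes the model. Section 3 presents the flow system and a class of facets implied by it. Section 4 proves the matrix bound, and Section 5 proves the lower bounds on the loss. Section 6 concludes.

## 2. The model and the polyhedra

Let $G=(V,E)$ be the complete graph on $n$ nodes, and let $3\le b\le n$. We write $(A,B)$ for the edges between disjoint node sets $A$ and $B$, $E(S)$ for the edges inside $S$, and $\delta(S)=(S,V\setminus S)$. A vector evaluated on a set is summed over that set. Logarithms are to base 2.

A *ring* is either the empty cycle or a cycle on at least 3 and at most $b$ nodes. A *$b$-ring* has exactly $b$ nodes. We identify a ring with $(x,y,z)\in\{0,1\}^E\times\{0,1\}^V\times\{0,1\}^E$, where $x$ marks its edges, $y$ marks its nodes and $z_{ij}=y_iy_j$. Every ring satisfies

$$x(\delta(i))=2y_i,\qquad\forall i\in V.\tag{1}$$

The QSTSP is to maximize $r\cdot y+w\cdot z-c\cdot x$ over the convex hull $P$ of the rings. We call $c$ a *metric* if it is nonnegative and satisfies the triangle inequality.

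Let $P_C$ and $Q$ be the projections of $P$ onto $(x,y)$ and onto $(y,z)$. Then $P_C$ is the cardinality constrained circuit polytope. The polytope $Q$ is the quadratic knapsack polytope of Mak and Thomadsen, strengthened by excluding the sets of one or two nodes, which carry no ring.

**Definition 2.1.** A *linking system* is a polyhedron $L\supseteq P$. Its *size* is the least number of inequalities in a linear system, with auxiliary variables allowed, that projects onto $L$. It defines the relaxation

$$R(L)=\{(x,y,z)\in L\mid (x,y)\in P_C,\ (y,z)\in Q\}.$$

The *loss* $\alpha(L)$ is the least $\alpha\ge1$ such that, for every metric $c$ and all real $r,w$,

$$\max_{R(L)}\,(r\cdot y+w\cdot z-\alpha\,c\cdot x)\le\max_{P}\,(r\cdot y+w\cdot z-c\cdot x).\tag{2}$$

It is infinite if no such $\alpha$ exists. We define $\alpha^=(L)$ in the same way, with $y(V)=b$ imposed in both maxima.

Thus a valid inequality with metric costs holds on $R(L)$ once its costs are multiplied by the loss. This way of measuring strength is in the spirit of Goemans (1995). The inequalities of $P_C$ and $Q$ do not count towards the size.

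**Remark 1.** Lower bounds on $\alpha^=(L)$ also apply to (2) with nonnegative rewards. Indeed, adding one constant to all $w_e$ and another to all $r_i$ shifts the two restricted maxima equally. If the second constant is large enough, the maximum over $P$ is attained at a $b$-ring.

We denote by $L_{MT}$ the linking system of Mak and Thomadsen:

$$x_e\le z_e,\qquad\forall e\in E,\tag{3}$$

$$x(\delta(S))\ge2z_{ij},\qquad\forall S\subset V,\ i\in S,\ j\notin S.\tag{4}$$

All other constraints in their paper follow from $P_C$ and $Q$. We shall use their Proposition 4.1, in the following form.

**Proposition 2.1** (Mak and Thomadsen, 2006). *The vectors $(x,z)$ of the 3-cycles and 4-cycles of $K_5$ span $\mathbb R^{20}$.*

## 3. Polyhedral results for the flow system

In this section we construct a linking system whose loss is bounded in terms of $b$ alone. Put $\kappa=\lfloor b^2/4\rfloor/2$. Let $L_F$ consist of the vectors with $x,z\ge0$ for which $z_{ij}$ units of flow can be sent between $i$ and $j$, simultaneously for all pairs, within the edge capacities $\kappa x$. With one flow variable per pair and directed edge, its size is at most $n^4$.

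**Proposition 3.1.** *The polyhedron $L_F$ contains $P$. Its points satisfy*

$$c\cdot z\le\kappa\,c\cdot x\quad\text{for every metric }c.\tag{5}$$

**Proof:** On a ring with $s$ nodes, route each pair along the arc with fewer edges, splitting ties equally. The cyclic distances from one node sum to $\lfloor s^2/4\rfloor$. By symmetry, each edge therefore carries $\lfloor s^2/4\rfloor/2\le\kappa$. Inequality (5) holds because every path from $i$ to $j$ costs at least $c_{ij}$. □

These are the metric inequalities of multicommodity flow theory (Onaga and Kakusho, 1971), with $z$ as the demand. For cut metrics they read

$$z(\delta(S))\le\kappa\,x(\delta(S)).\tag{6}$$

**Theorem 3.1.** *Given $b\ge6$, Constraints (6) are facet-defining for $P$ if $b\le|S|\le n-b$.*

**Proof:** By (1) we may omit $y$. The face is proper, since a triangle crossing the cut is not on it. Let $\lambda\cdot x+\mu\cdot z=\lambda_0$ hold on the face. The empty ring gives $\lambda_0=0$. Rings inside $S$ or inside $V\setminus S$ lie on the face, so by Proposition 2.1, $\lambda$ and $\mu$ vanish outside $\delta(S)$.

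Take $A\subset S$ and $B\subset V\setminus S$ with $|A|=\lfloor b/2\rfloor$ and $|B|=\lceil b/2\rceil$. Any two node-disjoint edges $e,f\in(A,B)$ are the only cut edges of some ring on $A\cup B$. This ring is on the face, so

$$\lambda_e+\lambda_f+\mu(A,B)=0.$$

Any two cut edges lie in a common set $(A,B)$. As $|A|,|B|\ge3$, that set contains an edge disjoint from both. Hence $\lambda$ has a constant value $\lambda^*$ on $\delta(S)$, and $\mu(A,B)=-2\lambda^*$ for all $A,B$. Exchanging single nodes, first in $A$ and then in $B$, gives $\mu_e=-\lambda^*/\kappa$ on $\delta(S)$. The equation is thus a multiple of (6). □

**Proposition 3.2.** *For every $(y,z)\in Q$ there is an $x'\le z$ with $(x',y,z)\in P$. If $y(V)=b$, we may take $x'=2z/(b-1)$.*

**Proof:** The average of all rings on a fixed set of $s\ge3$ nodes satisfies $x=2z/(s-1)$. Apply this to each set in a convex decomposition of $(y,z)$. If $y(V)=b$, all these sets have $b$ nodes. □

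**Theorem 3.2.** *For $3\le b\le n$ we have $\alpha(L_F)\le b^2/8$ and $\alpha^=(L_F)\le(b+2)/4$.*

**Proof:** Given a point of $R(L_F)$, Proposition 3.2 supplies a point of $P$ with the same reward. By (5), its cost is at most $\kappa\,c\cdot x$. If $y(V)=b$, the factor improves to $2\kappa/(b-1)\le(b+2)/4$. □

## 4. Results on nonnegative rank

In this section we prove the matrix bound. The *nonnegative rank* $\mathrm{rk}_+(M)$ is the least number of nonnegative rank-one matrices with sum $M$.

We construct a linear functional that is nonnegative on every rank-one matrix whose factors are not too small. The scheme, and the random division of the elements between the two factors, follow Razborov (1992) and Bar-Yossef et al. (2004). Bounds on second-level Fourier weight have been applied to rectangles in other settings, for example by Girish et al. (2021).

Let $I,J$ be disjoint sets of size $m$, and let $u,v$ be positive functions on the subsets of $I\cup J$. Choose $O\subseteq I\cup J$, $i\in I$ and $j\in J$ uniformly and independently, and let $\mathbb E$ denote expectation over these choices.

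Let $\bar u$ be the mean of $u(A)$ over all $A\subseteq O$. Let $\bar v$ be the mean of $v(T)$ over all $T$ disjoint from $O$. For $a,a'\in\{0,1\}$, define $u_a$ like $\bar u$, but with the membership of $i$ in $A$ overwritten by $a$. Define $u_{aa'}$ by also overwriting the membership of $j$ by $a'$. These numbers do not depend on whether the overwritten elements lie in $O$. Put

$$\Delta_iu=u_1-u_0,\qquad\Delta_{ij}u=u_{11}-u_{10}-u_{01}+u_{00},$$

$$F_i(u)=\frac{(\Delta_iu)^2}{u_0+u_1},\qquad F_{ij}(u)=\frac{(\Delta_{ij}u)^2}{u_{00}+u_{01}+u_{10}+u_{11}}.$$

We define $\Delta_ju$ by overwriting $j$ alone, and use the same notation for $v$. Finally, let

$$\Phi_0=\mathbb E[\bar u\bar v],\quad\Phi_I=\mathbb E[\Delta_iu\,\Delta_iv],\quad\Phi_J=\mathbb E[\Delta_ju\,\Delta_jv],\quad\Phi_{IJ}=\mathbb E[\Delta_{ij}u\,\Delta_{ij}v].$$

**Proposition 4.1.** *Let $k\ge1$ and $\eta=2000k/m$. If $u$ and $v$ take values in $[2^{-k},1]$, then*

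$$\Phi_I+\eta\Phi_0\ge0\qquad\text{and}\qquad\Phi_{IJ}+\eta(\Phi_I+\Phi_J)+\eta^2\Phi_0\ge0.\tag{7}$$

**Proof:** Write $\varepsilon=k/m$, $\Psi_I=\mathbb E|\Delta_iu\,\Delta_iv|$ and $\Psi_J=\mathbb E|\Delta_ju\,\Delta_jv|$. Each estimate below remains true when $u$ and $v$, or $I$ and $J$, are interchanged.

*Step 1: Fourier estimates.* Let $f$ be a function on a discrete cube, with values in $[2^{-k},1]$ and mean $\bar f$. Let $f_d$ be its homogeneous Fourier part of degree $d$. Bonami's inequality (O'Donnell, 2014, Chapter 9) gives $\|f_d\|_{k+1}\le k^{d/2}\|f_d\|_2$. Also $\|f\|_{(k+1)/k}\le\bar f^{\,k/(k+1)}\le2\bar f$. Hölder's inequality, applied to $\|f_d\|_2^2=\langle f,f_d\rangle$, yields the standard bound

$$\|f_d\|_2^2\le4k^d\bar f^{\,2}.$$

Apply this to $u$ on the subsets of $O$. For $i,j\in O$, its Fourier coefficients are $\pm\Delta_iu/2$ and $\pm\Delta_{ij}u/4$, and the denominators of $F_i(u)$ and $F_{ij}(u)$ are $2\bar u$ and $4\bar u$. Hence

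$$\sum_{i\in I\cap O}F_i(u)\le8k\bar u,\qquad\sum_{i\in I\cap O,\ j\in J\cap O}F_{ij}(u)\le16k^2\bar u.\tag{8}$$

By the Cauchy–Schwarz inequality, $F_{ij}(u)\le\sum_a(u_{a1}-u_{a0})^2/(u_{a0}+u_{a1})$. Fix $i$, and apply the degree-one bound to the two functions on the subsets of $O\setminus\{i\}$ obtained by fixing the membership of $i$. We get

$$\sum_{j\in J\cap O}F_{ij}(u)\le8k(u_0+u_1).\tag{9}$$

The product $F_i(u)v_0$ does not depend on whether $i\in O$, and $v_0=\bar v$ when $i\in O$. So its expectation is $2\,\mathbb E[1_{i\in O}F_i(u)\bar v]$. Likewise, $\mathbb E[F_{ij}(u)v_{00}]=4\,\mathbb E[1_{i,j\in O}F_{ij}(u)\bar v]$. By (8),

$$\mathbb E[F_i(u)v_0]\le16\varepsilon\Phi_0,\qquad\mathbb E[F_{ij}(u)v_{00}]\le64\varepsilon^2\Phi_0.\tag{10}$$

*Step 2: first differences.* Suppose that $\Delta_iu=p>0$ and $\Delta_iv=-q<0$. Then $v_0+v_1\le2v_0$, $u_0+u_1=2u_0+p$ and $F_i(v)\le q$. The arithmetic–geometric mean inequality gives

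$$2pq\le F_i(u)(v_0+v_1)+F_i(v)(u_0+u_1)\le2F_i(u)v_0+2F_i(v)u_0+pq.$$

By symmetry, the negative part of $\Delta_iu\,\Delta_iv$ is always at most $2F_i(u)v_0+2F_i(v)u_0$. Its expectation is at most $64\varepsilon\Phi_0$ by (10). Therefore

$$\Phi_I\ge\Psi_I-128\varepsilon\Phi_0.\tag{11}$$

This proves the first inequality in (7).

*Step 3: second differences.* Let $\sigma$ and $\tau$ be the sums of the four numbers $u_{aa'}$ and $v_{aa'}$ respectively. Put $\sigma'=\sigma-u_{11}$ and $\tau'=\tau-v_{11}$. We claim that

$$\Delta_{ij}u\,\Delta_{ij}v\ge-9\big(F_{ij}(u)\tau'+F_{ij}(v)\sigma'\big).\tag{12}$$

Call $u$ *peaked* if $\sigma>3\sigma'$. In that case $\Delta_{ij}u\ge\sigma-2\sigma'>\sigma/3$. Use the same term for $v$. There are three cases.

1. If both are peaked, the left side of (12) is positive.
2. If neither is peaked, its absolute value is at most $\frac12(F_{ij}(u)\tau+F_{ij}(v)\sigma)$, where $\tau\le3\tau'$ and $\sigma\le3\sigma'$.
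3. If only one is peaked, say $v$, then $|\Delta_{ij}u|\le\sigma\le3\sigma'$ and $|\Delta_{ij}v|\le3F_{ij}(v)$.

This proves (12).

Now put $W=(v_{10}-v_{00})^2/(v_{10}+v_{00})$. If $v_{10}>2v_{00}$ then $W\ge v_{10}/6$, so in all cases $v_{10}\le2v_{00}+6W$. The product $F_{ij}(u)W$ does not depend on whether $j\in O$, and $W=F_i(v)$ when $j\in O$. By (9),

$$\mathbb E[F_{ij}(u)W]\le16\varepsilon\,\mathbb E[F_i(v)(u_0+u_1)]\le16\varepsilon\,(32\varepsilon\Phi_0+\Psi_I).$$

The last step uses (10) and $F_i(v)(u_0+u_1)\le2F_i(v)u_0+|\Delta_iu\,\Delta_iv|$. Treating $v_{01}$ in the same way, and using (10) for the resulting five copies of $v_{00}$, we obtain

$$\mathbb E[F_{ij}(u)\tau']\le6464\,\varepsilon^2\Phi_0+96\,\varepsilon(\Psi_I+\Psi_J).$$

By (12) and symmetry, $\Phi_{IJ}$ is at least $-18$ times the right side. Together with (11), this bounds the second expression in (7) from below by

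$$(\eta-1728\varepsilon)(\Psi_I+\Psi_J)+(\eta^2-256\eta\varepsilon-116352\,\varepsilon^2)\Phi_0.$$

Both coefficients are positive for $\eta=2000\varepsilon$. □

**Theorem 4.1.** *Let $M$ have rows $T$ and columns $A$ indexed by the subsets of $I\cup J$, and entries in $[0,\Lambda]$. Put $s=|A\cap T\cap I|$, $s'=|A\cap T\cap J|$ and $k=\log(100\Lambda\,\mathrm{rk}_+(M))$.*

*(i) If $M(T,A)=\beta-ss'$ whenever $s,s'\le1$, then $\beta\ge\frac12\big(m/(2000k)\big)^2$.*

*(ii) If $M(T,A)=\beta-s$ whenever $s,s'\le1$, then $\beta\ge m/(4000k)$.*

Part (ii) is a form of the theorem of Braverman and Moitra (2013), included because it needs no extra work.

**Proof:** Nonnegativity gives $\Lambda\ge\beta\ge1$. Hence $k\ge1$, and we may assume $\eta=2000k/m\le1$.

The four expressions $\Phi_0,\Phi_I,\Phi_J,\Phi_{IJ}$ are bilinear in $(u,v)$, so they extend to linear functionals on matrices. The absolute values of their coefficients sum to at most $1,4,4$ and $16$. They involve only pairs $T,A$ that are disjoint outside the overwritten elements. Their values on $M$ are therefore $\beta,0,0,-1$ in case (i). In case (ii), $\Phi_0(M)=\beta$ and $\Phi_I(M)=-1$.

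Let $\Phi$ be the second functional in (7) in case (i), and the first in case (ii). The absolute values of its coefficients sum to at most 25. Write $M$ as a sum of $\mathrm{rk}_+(M)$ terms $\Lambda u(A)v(T)$, with $u,v$ taking values in $[0,1]$. Raising all values below $2^{-k}$ to $2^{-k}$ changes each product $u(A)v(T)$ by at most $2^{1-k}$. Proposition 4.1 then gives

$$\Phi(M)\ge-50\cdot2^{-k}\Lambda\,\mathrm{rk}_+(M)=-\tfrac12.$$

Since $\Phi(M)$ equals $\eta^2\beta-1$ or $\eta\beta-1$ respectively, the theorem follows. □

## 5. Lower bounds for linking systems

In this section we first show that, for certain inequalities, $P_C$ and $Q$ can be replaced by a small polyhedron. We then apply this to $L_{MT}$, to systems of bounded size, and to systems with a separation algorithm.

Take disjoint node sets $X,X',D,D'$, and put $U=X\cup D$ and $U'=X'\cup D'$. Given $H\subseteq E(X)\cup E(X')$, call the edges of $(E(U)\cup E(U'))\setminus H$ *neutral*, and those of $(U,U')$ *crossing*. A *test inequality* is an inequality

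$$w\cdot z\le\gamma\,x(\delta(U)),\qquad\gamma\ge0,$$

that is valid for $P$ and in which $w$ vanishes outside $H\cup(U,U')$, for some such $H$. Its *$\alpha$-relaxation* has $\alpha\gamma$ in place of $\gamma$. The costs on the right side form a metric.

Let $K$ be the cone of vectors $(x,y,z)$ such that

1. $x,z\ge0$, both vanish outside $E(U\cup U')$, and (1) holds;
2. $2x_e\le x(U,U')$ for every crossing edge $e$;
3. $z$ is a nonnegative combination of edge sets of triangles.

This cone has size $O(|U\cup U'|^3)$ and does not depend on $H$. It contains every ring inside $U\cup U'$. Indeed, a cycle has an even number of crossing edges, and the triangles of a clique on at least three nodes cover its edges uniformly.

**Proposition 5.1.** *Let $b\ge6$ and $|D|,|D'|\ge5$. If $\alpha(L)\le\alpha$, then the $\alpha$-relaxation of every test inequality is valid for $L\cap K$.*

**Proof:** Let $Z$ be the set of rings in which all pairs of nodes are neutral, including the empty ring. Let $p^0$ be their average, and let $p=(x,y,z)\in L\cap K$. We claim that each of $(x,y)$ and $(y,z)$ is the projection of an affine combination of rings whose negative coefficients occur only on $Z$.

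The claim suffices. It implies that both projections of $(1-\varepsilon)p^0+\varepsilon p$ are convex combinations of projected rings when $\varepsilon>0$ is small. This point also lies in $L$, so it lies in $R(L)$. By (2) it satisfies the $\alpha$-relaxation. Both sides of that inequality vanish at $p^0$, so $p$ satisfies it too.

To prove the claim, we may ignore the sum of the coefficients, because the empty ring belongs to $Z$. By adding nodes of $D$ or $D'$, every neutral edge extends to a $K_5$ of neutral edges. By Proposition 2.1, the span of $Z$ therefore contains every vector that satisfies (1) and has $x,z$ supported on neutral edges.

For $(y,z)$, subtract a nonnegative combination of triangles with the same $z$. The remainder is $(y',0)$, with $y'$ supported on $U\cup U'$. Each node $i$ of this set lies in a neutral triangle $\{i,d,d'\}$. The vector whose only nonzero entries are $x_{id}=x_{id'}=y_i=1$ and $x_{dd'}=-1$ lies in the span of $Z$. Hence $(y',0)$ lies in the projected span.

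For $(x,y)$, consider the crossing part of $x$. If it is nonzero, scale it to have sum 2. By condition 2 its entries then lie in $[0,1]$, so it is a convex combination of pairs of distinct crossing edges. Any such pair extends to a ring on at most six nodes whose other edges are neutral: on each side where the two ends differ, join them through another node of $D$ or $D'$. Each edge of $H$ lies in a triangle whose other edges are neutral. Subtracting nonnegative multiples of these rings leaves a vector that satisfies (1) and is supported on neutral edges. It lies in the projected span of $Z$. □

For the case $y(V)=b$ we take $X'=\emptyset$, so that $U'=D'$. Let $K^=$ be defined by condition 1 and the equations

$$y(V)=b,\qquad z(\delta(i))=(b-1)y_i\quad\forall i\in V,\tag{13}$$

$$x_{ij}=x_{ij'},\quad z_{ij}=z_{ij'}\qquad\forall i\in U,\ j,j'\in U'.\tag{14}$$

**Proposition 5.2.** *Let $X'=\emptyset$ and $|D|,|D'|\ge b+2$. If $\alpha^=(L)\le\alpha$, then the $\alpha$-relaxation of every test inequality is valid for $L\cap K^=$.*

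**Proof:** Let $Z$ now consist of the $b$-rings in which all pairs are neutral. It suffices to prove the preceding claim using only $b$-rings. The coefficients then sum to one automatically, since $y(V)=b$.

On a set of at least $b+2$ nodes, the $z$-vectors of the $b$-rings span the edge space. To see this, suppose that $\mu(E(S))=0$ for all $b$-subsets $S$. For $i\ne j$, the numbers $\mu_{il}-\mu_{jl}$ sum to zero over any $b-1$ of the at least $b$ other nodes $l$. They therefore all vanish, so $\mu$ is constant and hence zero. The $x$-vectors also span the edge space, by the averaging in Proposition 3.2.

Every neutral edge lies in a neutral clique on at least $b+2$ nodes. Thus the $x$-vectors of $Z$ span the space of neutral edges, and so do its $z$-vectors.

For $i\in U$, average all $b$-rings on $i$ and $b-1$ nodes of $U'$. By (14), subtracting nonnegative multiples of these averages clears the crossing part of $x$. For $e\in H$, take a $b$-ring through the edge $e$ and $b-2$ nodes of $D$. Nonnegative multiples of these rings clear $x$ on $H$. The remainder is supported on neutral edges and satisfies (1), so it lies in the projected span of $Z$. The same rings, with other multipliers, deal with $(y,z)$, using the second equation in (13) in place of (1). □

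We use the following test inequalities, for $T\subseteq X$ and $T'\subseteq X'$:

$$z(T,T')-2z(E(T))-2z(E(T'))\le\tfrac12\,x(\delta(U)),\tag{15}$$

$$z(T,U')-2b\,z(E(T))\le\tfrac b2\,x(\delta(U)).\tag{16}$$

**Proposition 5.3.** *Constraints (15) and (16) are valid for $P$.*

**Proof:** If a ring does not cross $\delta(U)$, both left sides are at most zero. Otherwise $x(\delta(U))\ge2$. Let the ring have $s$ nodes in $T$ and $s'$ nodes in $T'$. The left side of (15) is

$$ss'-s(s-1)-s'(s'-1)\le(s-s^2/2)+(s'-s'^2/2)\le1.$$

The left side of (16) is at most $bs-bs(s-1)\le b$. □

**Theorem 5.1.** *Given $n\ge20$ and $6\le b\le n$,*

$$\lfloor(n-5)/3\rfloor^2\le\alpha(L_{MT})\le n(n-1)/4.$$

**Proof:** On $R(L_{MT})$, Constraints (4) and the max-flow min-cut theorem give $2c_{ij}z_{ij}\le c\cdot x$ for each pair. Summing over all pairs and applying Proposition 3.2 gives the upper bound.

For the lower bound, let $X,X',D$ each have $m=\lfloor(n-5)/3\rfloor$ nodes, and let $D'$ contain the rest. Put $H=E(X)\cup E(X')$. Let $(x,y)$ describe a triangle with one node in each of $X,X',D$. Let $z$ mark the edges of the complete tripartite graph on these three sets. Then $p=(x,y,z)$ lies in $K$. With $p^0$ as in Proposition 5.1, the point $p+tp^0$ lies in $K$ for all $t\ge0$. It satisfies (3), and it satisfies (4) for $S=U$ and $S=U'$.

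Any other cut in (4) splits $U$ or $U'$, say $U$. One side of it contains three nodes of $D$. Two of these differ from the one of $i,j$ on that side. Together with a node of $U$ on the other side, they form a triangle in $Z$ that crosses the cut and has $z_{ij}=0$. Hence $p^0$ satisfies the constraint strictly.

For large $t$ we therefore have $p+tp^0\in L_{MT}\cap K$. Proposition 5.1, applied to (15) with $T=X$ and $T'=X'$, gives $m^2\le\alpha(L_{MT})$. □

For arbitrary linking systems we evaluate the test inequalities at the following *test points*.

- For $A\subseteq X$ and $A'\subseteq X'$ with $|A|+|A'|\le b-3$, take a ring with exactly two crossing edges on $A$, $A'$, one node of $D$ and two nodes of $D'$. It lies in $P\cap K$.
- In the setting of Proposition 5.2, put $h=\lfloor b/2\rfloor$. For $A\subseteq X$ with $|A|\le h$, take a ring with exactly two crossing edges on $A$, $h-|A|$ nodes of $D$ and $b-h$ nodes of $D'$. Average it over all permutations of $D'$. The result lies in $P\cap K^=$.

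Write $s=|A\cap T|$, $s'=|A'\cap T'|$ and $\theta=b/(b-h)\le2$. The slacks of these points in the $\alpha$-relaxations of (15) and (16), the latter divided by $b-h$, form the matrices

$$M_2=\alpha-ss'+s(s-1)+s'(s'-1),\qquad M_1=\theta\alpha-s+\theta s(s-1).\tag{17}$$

For a polyhedron of size $\rho$, any matrix of slacks of its points in valid inequalities has nonnegative rank at most $\rho+1$ (Yannakakis, 1991; Braun et al., 2015, Theorem 1). Let $L$ have size at most $\rho$. Under the hypotheses of Propositions 5.1 and 5.2 respectively, we conclude that

$$\mathrm{rk}_+(M_2),\ \mathrm{rk}_+(M_1)\le\rho+O(|U\cup U'|^3).\tag{18}$$

**Theorem 5.2.** *There is an absolute constant $C$ such that every linking system of size at most $\rho$, where $\rho\ge b$, satisfies*

$$\alpha(L)\ge\frac{b^2}{C\log^2\rho},\qquad\text{and, if }n\ge3b,\qquad\alpha^=(L)\ge\frac b{C\log\rho}.$$

**Proof:** Since losses are at least one, we may assume $b\ge12$. We may also assume that the loss $\alpha$ in question is at most $b^2$.

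For the first bound, take $|X|=|X'|=m=\lfloor b/2\rfloor-5$ and $|D|=|D'|=5$. This uses at most $b$ nodes, and every pair $A,A'$ has a test point. The entries of $M_2$ are $O(b^2)$. By (18), Theorem 4.1(i) applies with $\beta=\alpha$ and $k=O(\log\rho)$.

For the second bound, take $|X|=m=h$ and $|D|=|D'|=b+2$. This uses at most $3b$ nodes. Repeat the rows and columns of $M_1$ to account for a set $J$ on which it does not depend. Theorem 4.1(ii) then applies with $\beta=\theta\alpha$ and $k=O(\log\rho)$. □

When $n$ is much larger than $b$, the logarithms can be removed. For a nonnegative function $f$ on $\{0,1\}^N$, let $\deg_+f$ be the least $d$ such that $f$ is a nonnegative combination of conjunctions of at most $d$ literals. We use the following result.

**Proposition 5.4** (Kothari et al., 2017, Theorem 1.7 of the arXiv version). *There are constants $c_1,C_1>0$ and, for each $t$, a function $g:\{0,1\}^t\times\{0,1\}^t\to\{0,1\}$ with the following property. If $f\ge0$ has mean one on $\{0,1\}^N$ and $t\ge C_1\log N$, then the matrix with entries $f(g(a_1,\tau_1),\dots,g(a_N,\tau_N))$ has nonnegative rank at least*

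$$2^{c_1t(\deg_+(f+1/N)-8\deg f)}.$$

**Theorem 5.3.** *There is an absolute constant $C$ such that, for $n\ge b^C$ and $k\ge1$, every linking system of size at most $n^k$ satisfies*

$$\alpha(L)\ge\frac{b^2}{Ck^2},\qquad\alpha^=(L)\ge\frac b{Ck}.$$

*In particular, for fixed $k\ge4$ and $n\ge b^C$, the least losses at size $n^k$ are $\Theta(b^2)$ and $\Theta(b)$, and $L_F$ attains both orders.*

**Proof:** Again assume $b\ge12$ and $\alpha\le b^2$. Put $m=\lfloor b/2\rfloor-5$ and $t=\lfloor\frac12\log n\rfloor$. Let $X$ be a copy of $\{1,\dots,m\}\times\{0,1\}^t$. Let $X'$ be another copy for the first bound, and empty for the second. Take $|D|=|D'|=b+2$. These sets fit into $V$ if $C$ is large.

In (17), keep only the columns and rows of the form

$$A=\{(i,a_i)\mid1\le i\le m\},\qquad T=\{(i,a)\mid g(a,\tau_i)=1\},$$

and likewise for $A',T'$. Then $s=\sum_ig(a_i,\tau_i)$. We obtain the matrix of Proposition 5.4 for the quadratic function $f$ given by (17), where $s$ and $s'$ are the sums of two groups of $m$ bits.

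We have $0\le f\le3b^2$. Regard $f$ as a function of $N=3b^2$ bits, which only repeats rows and columns. For large $C$ we have $t\ge C_1\log N$. Apply Proposition 5.4 to $f$ divided by its mean, which is at most $N$. Comparison with (18) gives $d:=\deg_+(f+1)=O(k)$. If $d\ge m$, the bounds follow from $\alpha\ge1$, so assume $d<m$.

Fix the added bits at zero. For a function $\psi$ on $\{0,1\}^m$, with unit vectors $e_i$, put

$$\varphi(\psi)=\frac1m\sum_{i=1}^m\psi(e_i)-\Big(1-\frac dm\Big)\psi(0).$$

A functional of this kind is used by Lee et al. (2015). It is nonnegative on every conjunction of at most $d$ literals. Indeed, such a conjunction either vanishes at $0$, or equals one at $0$ and at no fewer than $m-d$ unit vectors. Hence $\varphi\otimes\varphi$ is nonnegative on such conjunctions of $2m$ bits.

Now $\varphi(1)=d/m$, $\varphi(s)=1$ and $\varphi(s(s-1))=0$. Applying $\varphi\otimes\varphi$, respectively $\varphi$, to $f+1$ gives

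$$(\alpha+1)\,d^2/m^2\ge1,\qquad\text{respectively}\qquad(\theta\alpha+1)\,d/m\ge1.$$

As $\alpha\ge1$, both bounds follow. The last assertion follows from Theorem 3.2. □

A branch-and-cut method can use a system of exponential size if it can separate it. We call a family $(L_b)$ of rational linking systems *polynomially separable* if two conditions hold. Each $L_b$ is defined by inequalities of encoding length polynomial in $b$. Moreover, one algorithm solves the separation problem for $L_b$ in time polynomial in $b$ and the encoding length of the given point.

**Theorem 5.4.** *Let $n=n(b)\ge b$ be a polynomial in $b$, let $(L_b)$ be polynomially separable, and let $0<\varepsilon<1$. If $\alpha(L_b)\le b^{2-\varepsilon}$ for all large $b$, then P = NP. The same conclusion holds if $n(b)\ge3b$ and $\alpha^=(L_b)\le b^{1-\varepsilon}$ for all large $b$.*

**Proof:** We may take $\varepsilon$ rational. Let $\Gamma$ be a graph on $m$ nodes with clique number $\omega$, and put $b=2m+10$. Let $X,X'$ be copies of its node set, let $H$ consist of the non-edges of $\Gamma$ in both copies, and let $|D|=|D'|=5$. For $q=1,\dots,m$, consider

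$$z(X,X')-m^2z(H)\le\tfrac12q^2\,x(\delta(U)).\tag{19}$$

This is valid for $P$ when $q\ge\omega$. A ring with positive left side contains no pair in $H$, so it meets each of $X,X'$ in a nonempty clique of $\Gamma$.

Put $\alpha=\lceil b^{2-\varepsilon}\rceil$. The cone $K$ has an explicit formulation of polynomial size, so we can optimize over $L_b\cap K$ in polynomial time (Grötschel et al., 1988). We can thus find the least $q$ for which the $\alpha$-relaxation of (19) is valid for $L_b\cap K$. Proposition 5.1 gives $q\le\omega$. The test point on two copies of a maximum clique gives $\omega^2\le\alpha q^2$.

For the second assertion, take $X'=\emptyset$, $|D|=|D'|=b+2$ and $\alpha=\lceil b^{1-\varepsilon}\rceil$. Replace (19) by

$$z(X,U')-mb\,z(H)\le\tfrac12qb\,x(\delta(U)),$$

which is again valid when $q\ge\omega$. Proposition 5.2 and the test point of a maximum clique give $q\le\omega\le2\alpha q$.

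In both cases we have approximated $\omega$ within a factor $O(m^{1-\varepsilon/2})$. This is NP-hard (Zuckerman, 2007). □

## 6. Conclusion

Complete knowledge of the two constituent polytopes leaves a large part of the QSTSP unresolved. With the known linking constraints, metric costs can be underestimated by a factor of order $n^2$ once $b\ge6$. The flow system reduces this factor to $b^2/8$, and to $(b+2)/4$ for cycles on exactly $b$ nodes. No system of polynomial size improves these orders when $n\ge b^C$.

Two questions remain open. For nonnegative rewards and $n\ge b^C$, Remark 1 and Theorems 3.2 and 5.3 place the best loss at polynomial size only between the orders $b$ and $b^2$. We also do not know whether the dependence on $k$ in Theorem 5.3 can be attained.
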